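\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title[Reduction of Independent Semi-Markov Regimes]{Optimal Reduction of Independent Semi-Markov Regimes to a Single Regime Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
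In the risk sensitive portfolio model of Das, Goswami and Rana, the market is driven by $n+1$ independent age-dependent semi-Markov processes, and the Hamilton-Jacobi-Bellman equation has $n+1$ age variables. We determine how well these regimes, started with age zero, can be imitated on a finite horizon by a function of one semi-Markov process, or of one time-inhomogeneous Markov chain, with $N$ states. Fix $n$, and let the rates be bounded in $C^s$, $s\ge1$, and bounded away from zero. Then the worst case squared Hellinger distance has the exact order $N^{-2s}(\ln N)^\gamma$ with an explicit $\gamma$. In particular the power of $N$ does not depend on $n$. For $s=1$ we have $\gamma=\max(2n-3,0)$ in the semi-Markov case and $\gamma=2n-1$ in the Markov case. The risk sensitive gain from trading claims priced by the reduced model has the same order. For the error in the optimal portfolio cost, taken uniformly over markets, we obtain polynomial upper and lower bounds, which do not match.
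\end{abstract}

\maketitle

{\bf AMSC: } 91G10, 60K15, 60J27, 41A46

\section{Introduction}

Since the work of Merton \cite{Me}, portfolio problems in continuous time have been solved through a Hamilton-Jacobi-Bellman (HJB) equation, whose difficulty depends on the number of state variables. Under the risk sensitive criterion, a market whose coefficients follow a finite Markov chain leads to a linear system of ordinary differential equations. If the coefficients follow one semi-Markov process, as in Ghosh, Goswami and Kumar \cite{GGK}, the age of the current regime becomes a further variable.

Das, Goswami and Rana \cite{DGR} let $n+1$ independent age-dependent semi-Markov processes drive a jump diffusion market with $n$ stocks. They solve the resulting nonlocal equation, which has $n+1$ age variables. Their model is motivated by two observations. Independent semi-Markov processes need not be jointly semi-Markov, and a Markov chain has no age dependence even if its rates vary with time. Their numerical scheme is carried out for a single regime process only.

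Both observations leave room for hidden states. One may try to write the vector of regimes, at least approximately, as a function of one semi-Markov process or one Markov chain on a larger finite set. The HJB equation would then have one age variable or none. The obvious construction rounds the ages to a grid, and with mesh $\epsilon$ it takes of the order of $\epsilon^{-n}$ or $\epsilon^{-n-1}$ states. We ask how many states are really needed.

Earlier work on such replacements mostly concerns a single age. Jafari and Savla \cite{JS} use phase-type and matrix exponential holding times in optimal control. The latter give smaller models at the price of negative rates. Explicit phase-type approximations are constructed in \cite{HH}. Ahmad, Bladt and Furrer \cite{ABF} model duration dependence by functions of time-inhomogeneous Markov chains. Bladt, Minca and Peralta \cite{BMP} approximate semi-Markov processes weakly by Markov processes with infinitely many states. If a finite replacement is applied to each component separately, the numbers of states multiply. On the negative side, Samuels \cite{Sa} showed that two independent ordinary renewal processes superpose to a renewal process only in the Poisson case. We know of no earlier matching bounds on the number of states for several ages.

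In this paper we find the exact order of the best worst case error in Hellinger distance. Take $C^1$ rates, which is the smoothness assumed in \cite{DGR}, and fix $n\ge2$. To reach a small distance $\epsilon$ uniformly over rates with given bounds, the number of states that is necessary and sufficient has the order
\[
\epsilon^{-1}\Big(\ln\frac1\epsilon\Big)^{n-3/2}\ \text{ for a semi-Markov process},\qquad
\epsilon^{-1}\Big(\ln\frac1\epsilon\Big)^{n-1/2}\ \text{ for a Markov chain}.
\]
Here the Markov chain may be time-inhomogeneous, and the constants depend on $n$. So each further independent regime process costs one logarithm, and this logarithm cannot be avoided. One reduced model serves all market coefficients and all degrees of risk aversion.

The logarithms come from hyperbolic cross approximation, which is classical for functions of mixed smoothness \cite{DTU}. Applied to the path density, it produces a signed object, and the main work is to obtain a stochastic process from it without losing a logarithm. We first split off a much smaller Markov chain, so that the remainder is tiny. We then let a rarely chosen auxiliary chain carry the remainder, and we halve its memory at each transition. Signed matrices are simulated by stochastic ones with an exponentially small signal, an idea that goes back to Turakainen \cite{Tu}. The lower bound is a quantitative form of the rank condition for functions of Markov chains \cite{Gi}. The extremal rates are built from the Rudin-Shapiro signs \cite{Ru} and from Nazarov's solution of the coefficient problem \cite{Na}.

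Section 2 describes the model and states the results. Section 3 constructs the reduced model, and Section 4 gives the example which shows that it is optimal. Section 5 lists what remains open. The proofs of the lemmata are collected in the Appendix.

\section{Model Description}

\subsection{Regimes and markets}
Fix integers $n\ge1$, $k\ge2$ and real numbers $T>0$, $s\ge1$, $B>1$. Let $X^0,\dots,X^n$ be independent processes on $\{1,\dots,k\}$. When $X^l$ has been in state $i$ for a time $y$, called its age, it jumps to $j\ne i$ at rate $\la^l_{ij}(y)$. Put $X=(X^0,\dots,X^n)$ and $\XX=\{1,\dots,k\}^{n+1}$.

\medskip\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(R1)}] $X_0=x_0:=(1,\dots,1)$, and all initial ages are zero.
\item[\textbf{(R2)}] $\la^l_{ij}\ge1/B$ on $[0,T]$ and $\|\la^l_{ij}\|_{C^s[0,T]}\le B$ for all $l$ and $i\ne j$.
\end{itemize}
The $C^s$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,\lfloor s\rfloor$. If $s\notin\NN$, we add the H\"older seminorm of order $s-\lfloor s\rfloor$ of the last derivative. Let $\mathcal C$ be the set of families $\la$ satisfying \textbf{(R2)}. The letters $c,C$ denote positive constants that depend only on $n,k,T,s,B$ and may change from line to line.

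A \emph{market} is any choice of interest rate, drifts, volatilities, price jumps and portfolio constraints allowed in \cite[Section 2]{DGR}. The risk sensitive criterion of a terminal wealth $V$ is $-\frac2\theta\ln\EE[V^{-\theta/2}]$, where $\theta>0$. We use the following result of \cite[Section 3]{DGR}. For each market and each $\theta$ there is a continuous function $h_\theta:[0,T]\times\XX\to(-\infty,0]$, independent of $\la$, such that the optimal cost from unit wealth is
\begin{equation}\label{psi}
\psi:=\inf\EE\big[V_T^{-\theta/2}\big]=\EE\exp\int_0^Th_\theta(t,X_t)\,dt .
\end{equation}
The infimum is over admissible strategies, and the optimal value from wealth $v$ is $\ln v-\frac2\theta\ln\psi$. If there are no price jumps and all drifts equal the interest rate, then $h_\theta$ is $-\theta/2$ times the interest rate. Hence every continuous nonpositive function occurs as $h_\theta$.

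\subsection{Reduced models}
\begin{Definition}
Let $\kappa\in\{0,1\}$. Let $Z$ be a jump process on a set with at most $N$ elements, with any initial law and with bounded measurable rates $q_{\zeta\zeta'}\ge0$. If $\kappa=0$, the rates are functions of the time $t$. If $\kappa=1$, they are functions of the age of $Z$, which is initially zero. For any map $\pi$ from the states to $\XX$, we call $\tilde X=\pi(Z)$ a reduced model and $\pi(\zeta)$ the label of $\zeta$. The set of these models is denoted by $\cR_\kappa(N)$.
\end{Definition}

Let $\tilde\psi$ be the last expression in \eqref{psi} with $\tilde X$ in place of $X$. For $\kappa=0$ it is computed from $N$ linear ordinary differential equations. For $\kappa=1$ it is computed from the Volterra system with one age variable that is discretized in \cite[Section 4]{DGR}.

Let $P$ and $\tilde P$ be the laws of $X$ and $\tilde X$ on $[0,T]$. We compare them by
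\begin{align*}
H^2&:=\int\big(\sqrt{dP}-\sqrt{d\tilde P}\,\big)^2,\\
\mathcal G_\theta&:=\sup\Big\{-\frac2\theta\ln\int V^{-\theta/2}\,dP\ :\ V\ge0,\ \int V\,d\tilde P\le1\Big\},\\
\Delta&:=\sup\big\{|\psi-\tilde\psi|\ :\ \text{all markets and all }\theta>0\big\}.
\end{align*}
Here $H$ is the Hellinger distance. The number $\mathcal G_\theta$ is the best value of the risk sensitive criterion for an investor with unit wealth who can buy claims on the regime path at the prices given by the reduced model.

\subsection{Path densities}
Two points of $\XX$ are \emph{neighbours} if they differ in exactly one coordinate. Each point has $\nu:=(n+1)(k-1)$ neighbours. A \emph{word} is a sequence $w=(x_1,t_1,\dots,x_m,t_m)$, $m\ge0$, such that $0=t_0<t_1<\dots<t_m<T$ and each $x_r$ is a neighbour of $x_{r-1}$. The set $\cW_m$ of words with $m$ transitions carries the product of counting and Lebesgue measures, with total mass $(\nu T)^m/m!$. We write $\|\cdot\|_m$ for the norm of $L^2(\cW_m)$.

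A reduced model is \emph{simple} if its label starts at $x_0$ and moves only between neighbours. For $X$, let $p(w)$ be the density of the path on $[0,T]$, and let $\bar p(w)$ be the density of the first $m$ transitions. Then
\begin{equation}\label{prefix}
p(w)=\bar p(w)-\sum_x\int_{t_m}^T\bar p(w,x,t)\,dt .
\end{equation}
We treat both values of $\kappa$ together by setting
\[
\begin{array}{llll}
F=p,& t_*=T,& u_r=t_r&\text{if }\kappa=0,\\
F=\bar p,\quad& t_*=t_m,\quad& u_r=t_r-t_{r-1}\quad&\text{if }\kappa=1 .
\end{array}
\]
Thus $F$ is the density of what is observed on $[0,t_*]$. A simple reduced model has corresponding functions $\tilde p$ and $\tilde F$, and it also satisfies \eqref{prefix}.

Put $S^l_i(y)=\exp(-\int_0^y\sum_{j\ne i}\la^l_{ij})$ and $f^l_{ij}=\la^l_{ij}S^l_i$. We call these functions the \emph{kernels}. By independence,
\begin{equation}\label{prod}
F(w)=\prod_\sigma\phi_\sigma(y_\sigma),
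\end{equation}
where $\sigma$ runs over those sojourns of the components that have positive length $y_\sigma$ within $[0,t_*]$. Exactly $m$ of them are \emph{completed}. Such a sojourn has $\phi_\sigma=f^l_{ij}$ if it ends with a jump of $X^l$ from $i$ to $j$. The others are \emph{running} at $t_*$, and a running sojourn of $X^l$ in $i$ has $\phi_\sigma=S^l_i$.

The next lemma is proved in the Appendix. Its part (ii) rests on the known relation between betting with power utility and R\'enyi divergence \cite{BLP}.

\begin{Lemma}\label{dist}
\emph{(i)} $\Delta\le H$.

\emph{(ii)} There are positive constants $c_\theta,C_\theta$, depending only on $\theta$, such that $\mathcal G_\theta\ge c_\theta H^2$ always, and $\mathcal G_\theta\le C_\theta H^2$ whenever $H\le c_\theta$.

\emph{(iii)} For a simple reduced model and any $z>0$, $\ H^2\le\sum_{m\ge0}C^{m+1}\|F-z\tilde F\|_m^2$.
\end{Lemma}

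\subsection{The optimal reduction problem}
Let $d:=n+1-\kappa$ be the number of age variables that are removed. Define
\[
\gamma:=\begin{cases}(2s+1)(d-1),&s\notin\NN,\\ \max\{(2s+1)(d-1)-d,\,0\},&s\in\NN,\end{cases}
\qquad \vp_N:=N^{-2s}(1+\ln N)^\gamma .
\]

\begin{Theorem}\label{main}
Assume \emph{\textbf{(R1)}} and let $\kappa\in\{0,1\}$. For every $N\ge1$,
\begin{equation}\label{mainbound}
c\,\vp_N\ \le\ \sup_{\la\in\mathcal C}\ \inf_{\tilde X\in\cR_\kappa(N)}H^2\ \le\ C\,\vp_N .
\end{equation}
If $s\notin\NN$, one and the same $\la\in\mathcal C$ gives the lower bound for all $N$.
\end{Theorem}

\begin{Theorem}\label{fin}
Assume \emph{\textbf{(R1)}} and let $\kappa\in\{0,1\}$.

\emph{(i)} For each $\theta>0$ and all sufficiently large $N$, \eqref{mainbound} holds with $\mathcal G_\theta$ in place of $H^2$, with constants that also depend on $\theta$.

\emph{(ii)} For every $N\ge1$,
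\[
c\,N^{-s-2-\kappa}\ \le\ \sup_{\la\in\mathcal C}\ \inf_{\tilde X\in\cR_\kappa(N)}\Delta\ \le\ C\,N^{-s}(1+\ln N)^{\gamma/2}.
\]
\end{Theorem}

By Lemma \ref{dist}, part (i) and the upper bound in part (ii) follow from Theorem \ref{main}. The lower bound in part (ii) is proved in subsection \ref{cost}.

\section{Construction of the Reduced Model}

In this section we establish the following result.

\begin{Theorem}\label{upper}
For every $\la\in\mathcal C$ and every $N\ge C$ there is a simple reduced model in $\cR_\kappa(CN)$, with rates in $C^1[0,T]$, for which $H^2\le C\vp_N$.
\end{Theorem}

\begin{Remark}
The upper bound in \eqref{mainbound} follows on replacing $N$ by $\lfloor N/C\rfloor$, and on using $H^2\le2$ for small $N$. Some rates of the model vanish, whereas \cite{DGR} assumes positive rates. Adding a small constant to every rate restores positivity and changes $H$ as little as we please.
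\end{Remark}

\subsection{Adding a signed perturbation}
\begin{Definition}
A function $G$ on words is a matrix function of depth $m_0$, size $N_1$ and norm $K\ge1$ if it vanishes on $\cW_m$ for $m>m_0$, and for $m\le m_0$
\[
G(w)=\re\big[\alpha\,A_1(x_0,x_1,u_1)\cdots A_m(x_{m-1},x_m,u_m)\,\beta_m(x_m)\big].
\]
Here the row vector $\alpha$, the matrices $A_r$ and the column vectors $\beta_r$ are complex. They are indexed by $I_0$, $I_{r-1}\times I_r$ and $I_r$ respectively, where $\sum_{r=0}^{m_0}|I_r|\le N_1$. Each $A_r$ is $C^1$ in $u\in[0,T]$, and for all $r,x,x',i$,
\[
\sum_j|\alpha_j|\le K,\qquad \sum_j\max_u|A_r(x,x',u)_{ij}|\le K,\qquad|\beta_r(x)_i|\le K .
\]
\end{Definition}

Consider a simple reduced model $\pi(Z^\circ)$ with constant rates. Let $\Lambda(\zeta,x')$ be the total rate from $\zeta$ to the states with label $x'$. We call $Z^\circ$ a \emph{$b$-regular chain} if $1/b\le\Lambda(\zeta,x')\le b$ for every state $\zeta$ and every neighbour $x'$ of $\pi(\zeta)$. No bound is imposed on the jumps that keep the label.

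\begin{Proposition}\label{sign}
Let $Z^\circ$ be a $b$-regular chain with $N_0$ states and with density $F^\circ$ on $[0,t_*]$. Let $G$ be a matrix function as above. There is $C_*\ge2$, depending only on $b,K,\nu,T$, with the following property. If $0<\epsilon\le C_*^{-m_0-1}$, then $F^\circ+\epsilon G=z\tilde F$ for some $z>0$ and some simple model in $\cR_\kappa(4N_0N_1)$ with $C^1$ rates.
\end{Proposition}

\begin{proof}
If $\kappa=0$, multiply $\alpha$ by $e^{\nu bT}$. If $\kappa=1$, multiply each $A_r$ by $e^{\nu bu}$. The matrix product now represents $e^{\nu bt_*}G$, with norm $Ke^{\nu bT}$, which we again call $K$. For $v\in\mathbb C$, $a\ge|v|$ and a cube root of unity $\xi$, put $[a,v]_\xi:=(a+\re(v\bar\xi))/(3K)\ge0$. Then
\begin{equation}\label{roots}
\sum_\xi[a,v]_\xi=\frac aK,\qquad\sum_\xi\xi\,[a,v]_\xi=\frac v{2K}.
\end{equation}

\emph{Step 1: a register.} We attach to $Z^\circ$ a register which does not influence $Z^\circ$. The register is either dead, and then stays dead, or it holds a triple $(r,i,\xi)$ with $r\le m_0$, $i\in I_r$ and $\xi^3=1$. It follows three rules.
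\begin{itemize}
\item It starts at $(0,i,\xi)$ with probability $[|\alpha_i|,\alpha_i]_\xi$, and is dead otherwise.
\item While $Z^\circ$ is at $\zeta$, it dies at rate $\nu b-\sum_{x'}\Lambda(\zeta,x')$, the sum being over the neighbours of $\pi(\zeta)$.
\item Let the register be at $(r-1,i,\xi)$ when $Z^\circ$ leaves $\zeta$ and the label changes from $x$ to $x'$. If $r\le m_0$, the register moves to $(r,j,\xi\xi')$ with probability
\[
\frac{[a_{ij},A_r(x,x',u_r)_{ij}]_{\xi'}}{b\,\Lambda(\zeta,x')},\qquad a_{ij}:=\max_u|A_r(x,x',u)_{ij}| .
\]
In all other cases it dies at this transition.
\end{itemize}
By \eqref{roots}, the probabilities in each rule have sum at most one. Let $Z$ be the pair formed by $Z^\circ$ and the register. It has at most $N_0(3N_1+1)$ states.

While the register is alive, the pair (label, register) changes at the total rate $\nu b$. Its rate to a given label $x'$ and live value $(r,j,\xi\xi')$ is $b^{-1}[a_{ij},A_r(x,x',u_r)_{ij}]_{\xi'}$. Neither rate depends on the hidden state of $Z^\circ$. Hence the joint density of the word $w$ and of the register history $(r,i_r,\xi_0\cdots\xi_r)_{r\le m}$, with the register alive at $t_*$, is
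\[
e^{-\nu bt_*}\,[|\alpha_{i_0}|,\alpha_{i_0}]_{\xi_0}\prod_{r=1}^mb^{-1}\big[a_{i_{r-1}i_r},A_r(x_{r-1},x_r,u_r)_{i_{r-1}i_r}\big]_{\xi_r}.
\]
Define a weight $W$ on the states of $Z$. Put $W=1$ if the register is dead, and
\[
W=1+\epsilon\,b^r(2K)^{r+1}\re\big(\xi\,\beta_r(x)_i\big)
\]
if the label is $x$ and the register is $(r,i,\xi)$. Summing over register histories with \eqref{roots} gives
\begin{equation}\label{weight}
F^\circ(w)\,\EE[W(Z_{t_*})\mid w]=F^\circ(w)+\epsilon G(w).
\end{equation}
We choose $C_*$ so large that $|W-1|\le\eta:=e^{-\nu bT}/4$.

\emph{Step 2: absorbing the weight.} From now on $\zeta,\zeta'$ denote states of $Z$. If $\kappa=0$, then $Z$ is a Markov chain with $C^1$ rates $q_{\zeta\zeta'}(t)$. Put $W(t,\zeta)=\EE[W(Z_T)\mid Z_t=\zeta]$. Weighting the law of $Z$ by $W(Z_T)$ and normalizing gives its Doob transform. This is a Markov chain with the $C^1$ rates $q_{\zeta\zeta'}(t)W(t,\zeta')/W(t,\zeta)$. By \eqref{weight} it is the required model.

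If $\kappa=1$, then $Z$ starts afresh from its current state at each change of label. Starting from $\zeta$, let $g_{\zeta\zeta'}(u)$ be the density of the event that the next change of label comes after a time $u$ and leads to $\zeta'$. It is $C^1$, because the rates of the jumps that keep the label are constant and the other rates are $C^1$ in $u$. The label changes at rate at most $\nu b$, so $\sum_{\zeta'}\int_0^Tg_{\zeta\zeta'}\le1-4\eta$. Therefore $\tilde g_{\zeta\zeta'}:=g_{\zeta\zeta'}W(\zeta')/W(\zeta)$ satisfies
\[
\sum_{\zeta'}\int_0^T\tilde g_{\zeta\zeta'}\le(1-4\eta)\frac{1+\eta}{1-\eta}<1 .
\]
So on $[0,T]$ it is the kernel of the semi-Markov process with the $C^1$ rates
\[
\tilde g_{\zeta\zeta'}(y)\Big/\Big(1-\sum_{\zeta''}\int_0^y\tilde g_{\zeta\zeta''}\Big).
\]
Start this process from the initial law of $Z$, weighted by $W$ and normalized. In the density of its first $m$ transitions the ratios of weights telescope. That density is therefore a constant multiple of the left side of \eqref{weight}.
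\end{proof}

\subsection{Fourier coefficients and a coarse chain}
Extend each $f^l_{ij}$ from $[0,T]$ to a real $2T$-periodic function with $C^s$ norm at most $C$. By adding a multiple of a fixed bump supported in $(T,2T)$, we make its mean zero. Then $S^l_i(y)=1-\sum_j\int_0^yf^l_{ij}$ extends periodically too. For a kernel $\phi$ write $\phi=\sum_{\omega\in\ZZ}\hat\phi(\omega)e_\omega$, where $e_\omega(y)=e^{\mathrm i\pi\omega y/T}$. Put
\[
M:=\lceil N^{1/(6n+6)}\rceil,\qquad\delta:=M^{-1/4},\qquad\langle\omega\rangle:=\max(1,|\omega|).
\]
Let $(f^l_{ij})^\flat$ be the Fourier sum of $f^l_{ij}$ over $|\omega|\le M$, and let $(S^l_i)^\flat(y):=1-\sum_j\int_0^y(f^l_{ij})^\flat$. Let $F^\flat$ be the product \eqref{prod} with each $\phi$ replaced by the trigonometric polynomial $\phi^\flat$. The next two lemmata are proved in the Appendix.

\begin{Lemma}\label{major}
There is $\rho:\ZZ\to[0,\infty)$ such that, with $\rho_1(\omega):=\langle\omega\rangle^{1/4}\rho(\omega)$, the following hold.

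\emph{(i)} $\sum_\omega\rho_1(\omega)\le C$. For every kernel, $|\hat\phi|$ and $|\hat\phi^\flat|$ are at most $\rho$, and $|\hat\phi-\hat\phi^\flat|\le\delta\rho_1$. For $\phi=S^l_i$, both $|\hat\phi(\omega)|$ and $|\hat\phi^\flat(\omega)|$ are at most $\rho(\omega)/\langle\omega\rangle$.

\emph{(ii)} For every integer $N'\ge1$ there is $\Gamma\subset\ZZ^d$ with $|\Gamma|\le N'$ and
\[
\sum_{\bom\notin\Gamma}\ \prod_{l=1}^d\rho(\omega_l)^2\le C\vp_{N'} .
\]
\end{Lemma}

\begin{Lemma}\label{coarse}
For $N\ge C$ there is a $b$-regular chain, with $b\le C$ and at most $C\sqrt N$ states, whose density satisfies $|F^\circ-F^\flat|\le C^{m+1}e^{-cM^3}$ on $\cW_m$ for all $m$.
\end{Lemma}

\subsection{Truncation with a shrinking memory}
For $r\ge0$ let $\Gamma_r$ be the set given by Lemma \ref{major}(ii) for $N'=\lceil2^{-r}N\rceil$. Since $\gamma\ge0$,
\begin{equation}\label{tail}
\sum_{\bom\notin\Gamma_r}\prod_{l=1}^d\rho(\omega_l)^2\le C4^{sr}\vp_N .
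\end{equation}
For a word $w$ and $0\le r\le m$ we define the set $\Sigma_r$ of sojourns that are remembered at $t_r$. If $\kappa=0$, it consists of the $n+1$ sojourns in progress just after $t_r$. If $\kappa=1$, then $\Sigma_0=\emptyset$, and for $r\ge1$ it consists of the current sojourns of the $n$ components that do not jump at $t_r$. A nonempty $\Sigma_r$ has $d$ elements, which we order by component. Note that $\Sigma_m$ is the set of running sojourns.

Expanding \eqref{prod} gives the absolutely convergent series
\[
F(w)=\sum_{(\omega_\sigma)}\ \prod_\sigma\hat\phi_\sigma(\omega_\sigma)e_{\omega_\sigma}(y_\sigma).
\]
Let $F_\Gamma(w)$ be the sum of the terms for which $(\omega_\sigma)_{\sigma\in\Sigma_r}\in\Gamma_r$ whenever $\Sigma_r\ne\emptyset$. Define $F^\flat_\Gamma$ from $F^\flat$ in the same way.

\begin{Proposition}\label{trunc}
\emph{(i)} $\|F-F_\Gamma\|_m^2+\|F^\flat-F^\flat_\Gamma\|_m^2\le C^{m+1}\vp_N/m!$ for all $m$.

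\emph{(ii)} For every $m_0$, the function $G:=\delta^{-1}\re(F_\Gamma-F^\flat_\Gamma)1_{\{m\le m_0\}}$ is a matrix function of depth $m_0$, size at most $C(N+m_0)$ and norm at most $C$.
\end{Proposition}

\begin{proof}
(i) Fix $x_1,\dots,x_m$. This fixes the sojourns and the sets $\Sigma_r$. Write $F-F_\Gamma=\sum_{r\le m}E_r$, where $E_r$ collects the terms whose first violated condition is the one at $t_r$. The conditions up to $t_r$ involve only sojourns that belong to $\Sigma_r$ or have ended by $t_r$. The frequencies of all other sojourns are summed freely, and they contribute a common factor bounded by $C^{m+1}$. Hence
\[
|E_r|\le C^{m+1}\Big|\sum_{\bom\notin\Gamma_r}D_{\bom}\prod_{\sigma\in\Sigma_r}\hat\phi_\sigma(\omega_\sigma)e_{\omega_\sigma}(y_\sigma)\Big| .
\]
Here $D_{\bom}$ is a sum over frequencies of the sojourns that have ended by $t_r$. It depends on the times only through the lengths of those sojourns, and $|D_{\bom}|\le C^m$ because $\sum\rho\le C$.

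Split $\Sigma_r$ into the set $\Sigma'$ of its running sojourns and the set $\Sigma''$ of its completed ones, and write $\bom=(\bom',\bom'')$ accordingly. For $\sigma\in\Sigma'$ we have $|\hat\phi_\sigma(\omega)|\le\rho(\omega)/\langle\omega\rangle$. Since $\sum\langle\omega\rangle^{-2}<\infty$, the Cauchy-Schwarz inequality gives
\[
|E_r|^2\le C^{m+1}\sum_{\bom'}\prod_{\sigma\in\Sigma'}\rho(\omega_\sigma)^2\,
\Big|\sum_{\bom'':\,\bom\notin\Gamma_r}D_{\bom}\prod_{\sigma\in\Sigma''}\hat\phi_\sigma(\omega_\sigma)e_{\omega_\sigma}(y_\sigma)\Big|^2 .
\]
The lengths of the $m$ completed sojourns are obtained from $(t_1,\dots,t_m)$ by a triangular linear map of determinant one, so we may integrate in these lengths. First let each $y_\sigma$, $\sigma\in\Sigma''$, run over the whole period $[0,2T]$. The $D_{\bom}$ do not depend on these variables. By Parseval's identity and \eqref{tail}, the integral is at most $C^{m+1}\vp_N$. The remaining $m'\ge m-d$ lengths have sum at most $(n+1)T$, so they range over a set of volume at most $((n+1)T)^{m'}/m'!\le C^{m+1}/m!$. Summing over $r$ and over the $\nu^m$ choices of $x_1,\dots,x_m$ proves the bound for $F$. The proof for $F^\flat$ is identical.

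(ii) Put
\[
\mathsf a_\sigma(\omega):=\begin{pmatrix}\hat\phi^\flat_\sigma(\omega)&\delta^{-1}\big(\hat\phi_\sigma(\omega)-\hat\phi_\sigma^\flat(\omega)\big)\\0&\hat\phi_\sigma(\omega)\end{pmatrix}.
\]
Its entries are at most $\rho_1(\omega)$ in modulus. In any order of multiplication, the $(1,2)$ entry of $\prod_\sigma\mathsf a_\sigma(\omega_\sigma)$ is $\delta^{-1}\big(\prod_\sigma\hat\phi_\sigma(\omega_\sigma)-\prod_\sigma\hat\phi^\flat_\sigma(\omega_\sigma)\big)$. So $\delta^{-1}(F_\Gamma-F^\flat_\Gamma)$ is the sum, over the retained frequencies, of the $(1,2)$ entry of $\prod_\sigma\mathsf a_\sigma(\omega_\sigma)e_{\omega_\sigma}(y_\sigma)$.

An index in $I_r$ records the set of components represented in $\Sigma_r$, their frequencies (an element of $\Gamma_r$, unless $\Sigma_r=\emptyset$), and an element of $\{1,2\}$ for the product of $2\times2$ matrices. This last element is required to be $1$ in $\alpha$, and $\beta_m$ selects the second column. Thus $\sum_r|I_r|\le C(N+m_0)$. An entry of $A_r$ is zero unless the two indices are consistent with the transition $x_{r-1}\to x_r$ and give the same frequency to each sojourn of $\Sigma_{r-1}\cap\Sigma_r$. We distribute the factors of each sojourn $\sigma$ as follows, with the convention $0/0=0$.
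\begin{itemize}
\item The factor $\rho_1(\omega_\sigma)$ is put in $A_r$ if $\sigma\in\Sigma_r\setminus\Sigma_{r-1}$, and in $\alpha$ if $\sigma\in\Sigma_0$.
\item The matrix $\mathsf a_\sigma(\omega_\sigma)/\rho_1(\omega_\sigma)$ is put in $A_r$ if $\sigma\in\Sigma_{r-1}$ ends at $t_r$, and in $\beta_m$ if $\sigma$ is running. The kernel $\phi_\sigma$ is determined by $(x_{r-1},x_r)$ in the first case and by $x_m$ in the second.
\item If $\kappa=0$ and $\sigma$ lasts from $t$ to $t'$, the phase $e_{\omega_\sigma}(-t)$ goes with the first of these two factors and $e_{\omega_\sigma}(t')$ with the second.
\item If $\kappa=1$ and $\sigma$ belongs to some $\Sigma_j$, the phase $e_{\omega_\sigma}(u_r)$ is put in $A_r$ for every interval $(t_{r-1},t_r)$ covered by $\sigma$. This is possible because then $\sigma\in\Sigma_{r-1}\cup\Sigma_r$.
\item If $\sigma$ belongs to no $\Sigma_j$, then $\kappa=1$ and $\sigma$ is a completed sojourn lasting from some $t_{r-1}$ to $t_r$. Its frequency is unrestricted, and we put $\sum_\omega\mathsf a_\sigma(\omega)e_\omega(u_r)$ in $A_r$. This matrix has entries bounded by $\sum\rho_1$, and it is $C^1$ because $\phi_\sigma$ and $\phi^\flat_\sigma$ are.
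\end{itemize}
Multiplying out reproduces the required sum. A row sum of $A_r$, or the sum defining the norm of $\alpha$, runs over $\{1,2\}$ and over at most $d$ new frequencies, each weighted by $\rho_1$. All other factors are bounded. So the norm is at most $C$.
\end{proof}

\subsection{Assembling the model}
\begin{proof}[Proof of Theorem \ref{upper}]
Let $F^{\rm u}(w)=e^{-\nu t_*}$ be the density of the chain on $\XX$ that jumps to each neighbour at rate one. This chain is $1$-regular. Also $-F^{\rm u}1_{\{m\le m_0\}}$ is a matrix function with $1\times1$ matrices, of size $m_0+1$ and norm $1$.

Fix $C_*$ so that Proposition \ref{sign} applies with the constant $b$ of Lemma \ref{coarse} and the norm in Proposition \ref{trunc}(ii). Neither depends on $N$ or $m_0$. Let $m_0$ be the largest integer with $\sqrt\delta\le C_*^{-m_0-1}$. For large $N$ we have $c\ln N\le m_0\le C\ln N$. Two applications of Proposition \ref{sign} give simple reduced models with
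\[
z_1\tilde F_1=F^\circ-\sqrt\delta\,F^{\rm u}1_{\{m\le m_0\}},\qquad z_2\tilde F_2=F^{\rm u}+\sqrt\delta\,G .
\]
They have at most $C\sqrt N\ln N$ and $CN$ states respectively. On the disjoint union of their state spaces, start the first or the second with probabilities proportional to $z_1$ and $\sqrt\delta z_2$. This is a simple model in $\cR_\kappa(CN)$ with $C^1$ rates. With $z=z_1+\sqrt\delta z_2$, it satisfies
\[
z\tilde F=F^\circ+\delta G+\sqrt\delta\,F^{\rm u}1_{\{m>m_0\}} .
\]
For $m\le m_0$ we get
\[
F-z\tilde F=\re(F-F_\Gamma)-\re(F^\flat-F^\flat_\Gamma)+(F^\flat-F^\circ),
\]
so $\|F-z\tilde F\|_m^2\le C^{m+1}\vp_N/m!$ by Proposition \ref{trunc}(i) and Lemma \ref{coarse}. For $m>m_0$ we use $F,F^\circ,F^{\rm u}\le C^m$, which gives $\|F-z\tilde F\|_m^2\le C^{m+1}/m!$. By Lemma \ref{dist}(iii),
\[
H^2\le C\vp_N+\sum_{m>c\ln N}\frac{C^{m+1}}{m!}.
\]
The last sum decays faster than every power of $N$.
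\end{proof}

\section{An Extremal Example}

Put $\ell:=T/5$ and $\mathbb T:=\mathbb R/\ell\ZZ$. In this section Fourier coefficients, convolutions and norms on $\mathbb T^d$ refer to the normalized measure. The next two lemmata are proved in the Appendix.

\begin{Lemma}\label{flat}
In each of the following cases there is a real function $g$ on $\mathbb T$ with mean zero and $\|g\|_{C^s}\le C$ that has the stated property.

\emph{(i)} If $s\notin\NN$, then $|\hat g(\omega)|\ge c\,\omega^{-s-1/2}$ for all $\omega\ge1$.

\emph{(ii)} If $s\in\NN$ and $a_1,\dots,a_L>0$ are given with $\sum a_\omega^2\le1$, then $|\hat g(\omega)|\ge c\,a_\omega\omega^{-s}$ for $1\le\omega\le L$.
\end{Lemma}

\begin{Lemma}\label{rank}
Let $0\le R\le K$ on $\mathbb T^d$, where $K\ge1$. Suppose that $2N$ Fourier coefficients of $R$ have modulus at least $\beta$, where $0<\beta\le1/N$. If $Q(\mathbf a,\mathbf b)=\sum_{\zeta=1}^NU_\zeta(\mathbf a)V_\zeta(\mathbf b)$ with nonnegative integrable $U_\zeta,V_\zeta$, then
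\[
\iint\Big(\sqrt{R(\mathbf b-\mathbf a)}-\sqrt{Q(\mathbf a,\mathbf b)}\Big)^2d\mathbf a\,d\mathbf b\ \ge\ \frac{N\beta^2}{16K}.
\]
\end{Lemma}

Given $g$ from Lemma \ref{flat}, we give all components the same kernels on $[0,T]$:
\begin{equation}\label{example}
f_{21}(y)=e^{-(k-1)y}\big(1+\eta g(y)\big),\qquad f_{ij}(y)=e^{-(k-1)y}\quad\text{for all other }i\ne j .
\end{equation}
The rates are $\la_{ij}=f_{ij}/S_i$, where $S_i(y)=1-\sum_j\int_0^yf_{ij}$. For small $\eta>0$ they satisfy $\|\la_{ij}-1\|_{C^s}\le C\eta$. We fix $\eta$, depending only on $n,k,T,s,B$, so that $\la\in\mathcal C$ and $|\eta g|\le1/2$.

\subsection{The law of the regime path}
\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
The number of $\bom\in\{1,2,\dots\}^d$ with $\omega_1\cdots\omega_d\le L$ is at least $cL(1+\ln L)^{d-1}$, by the standard estimate for divisor sums. So the least $L$ for which this number reaches $2N$ satisfies $L\le2N$ and $L\le CN(1+\ln N)^{1-d}$.

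If $s\notin\NN$, take $g$ from Lemma \ref{flat}(i). It does not depend on $N$. If $s\in\NN$, use Lemma \ref{flat}(ii), with $a_\omega=L^{-1/2}$ when $d=1$ and $a_\omega=(\omega(1+\ln L))^{-1/2}$ when $d\ge2$. Put $R(\mathbf y):=\prod_{l=1}^d(1+\eta g(y_l))$. For $\omega_1\cdots\omega_d\le L$ we get $|\hat R(\bom)|\ge cL^{-s-1/2}$, with an additional factor $(1+\ln L)^{-d/2}$ in the last case. So in all cases $R$ has $2N$ Fourier coefficients of modulus at least
\[
\beta:=c\sqrt{\vp_N/N}.
\]
Since $N\vp_N$ is bounded, we can take $c$ so small that $\beta\le1/N$.

Say that a component makes an \emph{excursion} $(a,b)$ if it jumps from $1$ to $2$ at $a\in(0,\ell)$, jumps back to $1$ at $b\in(2\ell,3\ell)$, and has no other jump in $[0,T]$. By \eqref{example}, the density of an excursion is
\[
f_{12}(a)f_{21}(b-a)S_1(T-b)=e^{-(k-1)T}\big(1+\eta g(b-a)\big).
\]
Both intervals are full periods of $g$, and we identify them with $\mathbb T$.

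Let $\kappa=0$. Consider the paths on which all $d=n+1$ components make excursions $(a_l,b_l)$. Their density under $P$ is $e^{-d(k-1)T}R(\mathbf b-\mathbf a)$. By the Markov property of $Z$ at time $\ell$, their density under any model in $\cR_0(N)$ has the form $\sum_\zeta U_\zeta(\mathbf a)V_\zeta(\mathbf b)$, where $\zeta$ is the value of $Z_\ell$. Restrict the integral defining $H^2$ to these paths. Lemma \ref{rank} gives $H^2\ge cN\beta^2\ge c\vp_N$.

Let $\kappa=1$. Consider the paths on which the $d=n$ components $1,\dots,n$ make excursions, while component $0$ jumps only once, from $1$ to $2$ at a time $t\in(\ell,2\ell)$. Their density under $P$ is
\[
e^{-d(k-1)T}f_{12}(t)S_2(T-t)\,R(\mathbf b-\mathbf a),
\]
and the factor before $R$ is at least $c$. The time $t$ is the $(n+1)$-th change of label. It is a jump time of $Z$, so the age of $Z$ is zero at $t$. By the strong Markov property, the density of these paths under any model in $\cR_1(N)$ has the form $\sum_\zeta U_\zeta(\mathbf a,t)V_\zeta(t,\mathbf b)$, where $\zeta$ is the value of $Z_t$. Apply Lemma \ref{rank} for almost every $t$ and integrate in $t$. Again $H^2\ge c\vp_N$.
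\end{proof}

\begin{Remark}
The last argument also applies when the rates of $Z$ depend on both the time and the age. So this larger class of reduced models has the same optimal order as $\cR_1(N)$.
\end{Remark}

\subsection{The optimal cost}\label{cost}
\begin{proof}[Proof of the lower bound in Theorem \ref{fin}(ii)]
Use \eqref{example} with a function $g$ such that $|\hat g(\omega)|\ge\beta:=cN^{-s-1/2}$ for $1\le\omega\le2N$. Lemma \ref{flat} provides one. We first treat $\kappa=1$.

For a path in $\XX$, let $\tau$ be the first time at which coordinate $0$ differs from $1$. If coordinate $1$ equals $2$ at time $2\ell$, let $[\tau_-,\tau_+)$ be its sojourn containing that time. Let $0\le a\le\ell\le t\le2\ell<b\le T$. Take a continuous $h\le0$ which is negative at $(t',x)$ exactly when $x^1\ne2$ and $t'\in(a,b)$, or $x^0\ne1$ and $t'\in(0,t)$. Applying the definition of $\Delta$ to $h_\theta=jh$ and letting $j\to\infty$ gives
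\[
\big|(P-\tilde P)(\tau_-\le a,\ \tau\ge t,\ \tau_+\ge b)\big|\le\Delta .
\]
Let $\mu$ and $\tilde\mu$ be the distributions of $(\tau_-,\tau,\tau_+)$ under $P$ and $\tilde P$, restricted to the box $(0,\ell]\times[\ell,2\ell)\times(2\ell,T)$. By inclusion and exclusion, $\mu-\tilde\mu$ has mass at most $8\Delta$ in modulus on each sub-box. On an interval $[y_0,y_1]$, every $C^1$ function satisfies
\[
\Psi(y)=\frac1{y_1-y_0}\int_{y_0}^{y_1}\Psi+\int_{y_0}^{y_1}\Psi'(v)\Big(\frac{v-y_0}{y_1-y_0}-1_{\{y<v\}}\Big)dv .
\]
Using this in each variable gives the Koksma-Hlawka type bound
\begin{equation}\label{KH}
\Big|\int\Psi\,d(\mu-\tilde\mu)\Big|\le C\Delta\sum_{J\subset\{a,t,b\}}\|\partial_J\Psi\|_{L^1},
\end{equation}
where $\partial_J$ differentiates once in each variable of $J$.

Let $U$ be the renewal density of the entrances of $X^1$ into state $2$. We have $U\ge f_{12}\ge c$. The Markov renewal equation has $C^1$ kernels, so $\|U\|_{C^1[0,T]}\le C$. The density of $\mu$ is
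\[
U(a)\,(k-1)e^{-(k-1)t}\,e^{-(k-1)(b-a)}\big(k-1+\eta g(b-a)\big).
\]

Fix a smooth $\varpi\ge0$, compactly supported in $(\ell,3\ell)$ and equal to $1$ on an interval of length $\ell$. For $Z$ started from $\zeta$ with age zero, let $v_\zeta$ be the law of the first time at which coordinate $1$ of the label differs from $2$. In the span of the frequencies $1,\dots,2N$, choose orthonormal $\chi_1,\dots,\chi_N$ with $\int\varpi\bar\chi_j\,dv_\zeta=0$ for all $\zeta$. Define $\varphi_j$ in the same span by $g*\varphi_j=\beta\chi_j$, so that $\|\varphi_j\|_2\le1$. Put
\[
\Phi(a,b)=\sum_{j=1}^N\varphi_j(a)\bar\chi_j(b),\qquad
\Psi(a,t,b)=\frac{e^{-(k-1)a}}{U(a)}\,\varpi(b-t)\,\Phi(a-t,b-t).
\]

Under $\tilde P$, condition on the history of $Z$ up to $\tau\in[\ell,2\ell)$. If coordinate $1$ of the label then equals $2$, its remaining holding time has the law $v_{Z_\tau}$. When this time lies in the support of $\varpi$, the sojourn contains $2\ell$ and so is $[\tau_-,\tau_+)$. Hence $\int\Psi\,d\tilde\mu=0$. On the other hand, integrating first in $a$ gives
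\[
\int\Psi\,d\mu=\ell\eta\beta(k-1)\iint e^{-(k-1)(t+b)}\varpi(b-t)\sum_j|\chi_j(b-t)|^2\,db\,dt\ \ge\ cN\beta .
\]
The trigonometric polynomial $\Phi$ has degree at most $2N$ in each variable, and $\|\Phi\|_2\le\sqrt N$. So $\|\partial_J\Psi\|_{L^1}\le CN^{|J|+1/2}$. Now \eqref{KH} gives $\Delta\ge c\beta N^{-5/2}\ge cN^{-s-3}$.

For $\kappa=0$, omit $\tau$ and the condition on coordinate $0$, and fix $t=\ell$. Let $v_\zeta$ be the law of the time from $\ell$ until coordinate $1$ differs from $2$, given $Z_\ell=\zeta$. The same argument has only the two variables $a,b$ in \eqref{KH}, and gives $\Delta\ge cN^{-s-2}$.
\end{proof}

\section{Conclusion}
For a fixed number of stocks, a finite horizon and zero initial ages, the independent regimes of \cite{DGR} can be replaced by one semi-Markov process or one time-inhomogeneous Markov chain with $N$ states. Under \textbf{(R2)}, the best worst case Hellinger error has the order $N^{-s}(\ln N)^{\gamma/2}$. Keeping one age variable in the reduced model has the same effect on this order as deleting one component of the regime vector.

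Some questions remain open. The two bounds in Theorem \ref{fin}(ii) do not match, so a smaller model may suffice if only the optimal costs are to be reproduced. We have not determined the exact order in total variation. Nor have we tracked the dependence of the constants on $n$. At least $k^{n+1}$ states are needed merely to carry all labels, so our results concern the dependence on the accuracy for a fixed $n$.

\appendix
\section{Proof of Lemmata}

\begin{proof}[Proof of Lemma \ref{dist}]
In (i) and (ii), let $p,\tilde p$ be densities with respect to any dominating measure.

(i) Since $0\le\exp\int h_\theta\le1$, we have $\Delta\le\frac12\int|p-\tilde p|\le H$.

(ii) Let $\alpha=2/(2+\theta)$ and $A=\int p^\alpha\tilde p^{1-\alpha}$. Since $\alpha\theta/2=1-\alpha$, H\"older's inequality gives $A\le(\int pV^{-\theta/2})^\alpha$ whenever $\int\tilde pV\le1$. For $A>0$ equality holds at $V=(p/\tilde p)^\alpha/A$, with $V=\infty$ where $\tilde p=0$. So $\mathcal G_\theta=-(1-\alpha)^{-1}\ln A$, and both sides are infinite if $A=0$. The function
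\[
x\mapsto\frac{\alpha x+1-\alpha-x^\alpha}{(\sqrt x-1)^2}
\]
extends to a continuous positive function on $[0,\infty]$. Hence $1-A$ lies between two positive multiples of $H^2$. Finally $-\ln A\ge1-A$, and $-\ln A\le2(1-A)$ for $A\ge1/2$.

(iii) In $L^2$ we have $|1-\sqrt z|\le\|\sqrt p-\sqrt{z\tilde p}\|$. Therefore
\[
H^2\le4\|\sqrt p-\sqrt{z\tilde p}\|^2\le4\int\frac{(p-z\tilde p)^2}p .
\]
On $\cW_m$, \textbf{(R2)} gives $p\ge B^{-m}e^{-\nu BT}$. This proves the claim for $\kappa=0$. For $\kappa=1$ we also use \eqref{prefix}, which gives $\|p-z\tilde p\|_m\le\|F-z\tilde F\|_m+\sqrt{\nu T}\,\|F-z\tilde F\|_{m+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{major}]
Take $\rho(\omega)=C\big(1_{\{\omega=0\}}+\sum_{l,i,j}|\hat f^l_{ij}(\omega)|\big)$ with a large constant $C$.

(i) The kernels are bounded in $C^1$, so $\sum\langle\omega\rangle^2\rho(\omega)^2\le C$. Since $\sum\langle\omega\rangle^{-3/2}<\infty$, the Cauchy-Schwarz inequality gives $\sum\rho_1\le C$. For $\omega\ne0$ we have $\hat\phi^\flat(\omega)=\hat\phi(\omega)1_{\{|\omega|\le M\}}$ and $|\hat S^l_i(\omega)|\le\frac T{\pi|\omega|}\sum_j|\hat f^l_{ij}(\omega)|$. The stated bounds follow for these $\omega$, because $\rho\le\delta\rho_1$ when $|\omega|>M$. At $\omega=0$ the coefficients of $f^l_{ij}$ and $(f^l_{ij})^\flat$ vanish. For $S=S^l_i$ we have $S(0)=S^\flat(0)=1$, so $|\hat S(0)-\hat S^\flat(0)|\le\sum_{|\omega|>M}|\hat S(\omega)|\le C/M$. This gives the bounds at $\omega=0$.

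(ii) Let $B_j=\{\omega:2^j\le\langle\omega\rangle<2^{j+1}\}$ and $a_j=4^{js}\sum_{\omega\in B_j}\rho(\omega)^2$ for $j\ge0$. By Jackson's theorem, $\sup_ja_j\le C$. If $s\in\NN$, Parseval's identity for the $s$-th derivative gives $\sum_ja_j\le C$.

For $\mathbf j=(j_1,\dots,j_d)$ put $|\mathbf j|=\sum_lj_l$ and $a_{\mathbf j}=\prod_la_{j_l}$. The block $B_{j_1}\times\dots\times B_{j_d}$ has at most $3^d2^{|\mathbf j|}$ points, and the sum of $\prod_l\rho(\omega_l)^2$ over it is $4^{-s|\mathbf j|}a_{\mathbf j}$. For $J\ge1$ let $\Gamma$ be the union of the blocks with $|\mathbf j|\le J$. Then $|\Gamma|\le C2^JJ^{d-1}$, and the sum outside $\Gamma$ is at most $C4^{-sJ}J^{d-1}$.

If $s\in\NN$ and $d\ge2$, we enlarge $\Gamma$. The inequality of arithmetic and geometric means gives $a_{\mathbf j}^{(d-1)/d}\le\frac1d\sum_l\prod_{l'\ne l}a_{j_{l'}}$. Hence, for every $v\ge1$,
\begin{equation}\label{young}
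\sum_{|\mathbf j|=J+v}a_{\mathbf j}^{(d-1)/d}\le\Big(\sum_ja_j\Big)^{d-1}\le C .
\end{equation}
For each $v\ge1$, add to $\Gamma$ the blocks with $|\mathbf j|=J+v$ and $a_{\mathbf j}^{1/d}>2^{3v/2}/J$. By \eqref{young} there are at most $CJ^{d-1}2^{-3v/2}$ of them, so still $|\Gamma|\le C2^JJ^{d-1}$. Again by \eqref{young}, the sum over the omitted blocks is at most
\[
C\sum_{v\ge1}4^{-s(J+v)}\,2^{3v/2}/J\le C4^{-sJ}/J .
\]

In both cases take the largest $J$ for which the bound on $|\Gamma|$ is at most $N'$. Then $J$ has the order $\ln N'$ and $2^J$ has the order $N'(\ln N')^{1-d}$. The two estimates become $CN'^{-2s}(\ln N')^{(2s+1)(d-1)}$ and $CN'^{-2s}(\ln N')^{2s(d-1)-1}$, as required. For $N'\le C$ any one-point set will do.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coarse}]
We use uniformization. Fix a component and drop its index. The extended kernels are at least $c$ on $[0,T]$ and are bounded in $C^1$. So there is a constant $T'\in(T,2T]$ such that they lie in $[c,C]$ on $[0,T']$. Put $\vartheta=M^3$, $L=\lfloor\vartheta T'\rfloor$ and
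\[
\phi[r]:=\sum_{|\omega|\le M}\hat\phi^\flat(\omega)\Big(1+\frac{\mathrm i\pi\omega}{T\vartheta}\Big)^r,\qquad\Pi_r(y):=e^{-\vartheta y}\frac{(\vartheta y)^r}{r!}.
\]
The numbers $\phi[r]$ are real, and
\begin{equation}\label{unif}
\phi^\flat=\sum_{r\ge0}\phi[r]\,\Pi_r,\qquad S_i[0]=1,\qquad\vartheta S_i[r+1]+\sum_jf_{ij}[r]=\vartheta S_i[r].
\end{equation}
For real $x$ we have $|(1+\mathrm ix)^r-e^{\mathrm irx}|\le\frac12rx^2e^{rx^2/2}$. So $|\phi[r]-\phi^\flat(r/\vartheta)|\le C/M$ for $r\le L$. Lemma \ref{major}(i) gives $|\phi-\phi^\flat|\le C\delta$. Hence, for large $N$, $c\le\phi[r]\le C$ for all $r\le L$.

Consider the chain on the pairs $(i,r)$, $0\le r\le L$, with label $i$, started at $(1,0)$. It jumps from $(i,r)$ to $(j,0)$ at rate $f_{ij}[r]/S_i[r]$ for $j\ne i$. If $r<L$, it also jumps to $(i,r+1)$ at rate $\vartheta S_i[r+1]/S_i[r]$. The label is a semi-Markov process, and we denote its kernels by $\phi^\circ$.

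By \eqref{unif} the total rate out of $(i,r)$ is $\vartheta$ for $r<L$. So, starting from $(i,0)$, the probability of being at $(i,r)$ at time $y$ with no change of label is $S_i[r]\Pi_r(y)$ for $r<L$. For $r=L$ it is at most $\sum_{r\ge L}\Pi_r(y)$. Put $z=1+\pi M/(T\vartheta)$ and $\chi=T'/T>1$. Since $|\phi[r]|\le Cz^r$, we get for $y\le T$
\[
|\phi^\circ(y)-\phi^\flat(y)|\le C\sum_{r\ge L}z^r\Pi_r(y)\le C\chi^{-L}e^{\vartheta T(z\chi-1)}
\le Ce^{-\vartheta T(\chi\ln\chi-\chi+1)+CM}\le Ce^{-cM^3}.
\]
The product of $n+1$ independent chains of this kind is $b$-regular with $b\le C$. It has $(k(L+1))^{n+1}\le C\sqrt N$ states. Its density is \eqref{prod} with the kernels $\phi^\circ$, a product of at most $m+n+1$ bounded factors. The estimate follows by comparing the factors one at a time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flat}]
Write $\mathsf c_\omega(y)=\cos(2\pi\omega y/\ell)$.

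(i) By \cite{Ru} there are signs $\epsilon_\omega$ with $|\sum_{\omega=1}^L\epsilon_\omega e^{\mathrm i\omega x}|\le5\sqrt L$ for all $L$ and all real $x$. Put
\[
g=\sum_{j\ge0}g_j,\qquad g_j=2^{-j(s+1/2)}\sum_{2^j\le\omega<2^{j+1}}\epsilon_\omega\mathsf c_\omega .
\]
The bound on $\hat g$ is immediate. Bernstein's inequality gives $\|g_j^{(i)}\|_\infty\le C2^{j(i-s)}$ for $i\le\lfloor s\rfloor+1$. So the series converges in $C^i$ for $i=\lfloor s\rfloor$, and
\[
|g^{(i)}(y)-g^{(i)}(y')|\le C\sum_j2^{j(i-s)}\min(1,2^j|y-y'|)\le C|y-y'|^{s-i}.
\]

(ii) We repeat Nazarov's argument \cite{Na} in the case needed. Let $\Theta(x)=\sqrt{1+x^2}$. Choose signs so that $Y=\sum_{\omega\le L}\epsilon_\omega a_\omega\mathsf c_\omega$ maximizes $\int_{\mathbb T}\Theta(Y)$. Put $g_0=\Theta'(Y)$, a smooth even function with $|g_0|\le1$. Changing the sign $\epsilon_\omega$ does not increase the integral. By Taylor's formula,
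\[
0\ge-2\epsilon_\omega a_\omega\int_{\mathbb T}g_0\mathsf c_\omega+2a_\omega^2\int_{\mathbb T}\mathsf c_\omega^2\min_{|x|\le|Y|+2}\Theta''(x).
\]
Since $\int_{\mathbb T}Y^2\le1/2$, the set $\{|Y|>2\}$ has measure at most $1/8$. So the last integral is at least $\frac38\Theta''(4)$, and $|\hat g_0(\omega)|\ge\frac38\Theta''(4)\,a_\omega$. Take for $g$ the periodic function of mean zero with $g^{(s)}=g_0-\hat g_0(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rank}]
Let $E$ be the span of the $2N$ characters in question. Choose orthonormal $\varphi_1,\dots,\varphi_N\in E$ with $\int\varphi_jU_\zeta=0$ for all $j$ and $\zeta$. Define $\chi_j\in E$ by $\hat\chi_j=\hat\varphi_j\hat R/|\hat R|$. These functions are orthonormal too. Put $\Phi(\mathbf a,\mathbf b)=\sum_j\varphi_j(\mathbf a)\bar\chi_j(\mathbf b)$. Then
\[
\iint\Phi\,Q=0,\qquad\iint\Phi(\mathbf a,\mathbf b)R(\mathbf b-\mathbf a)=\sum_j\sum_{\bom}|\hat R(\bom)|\,|\hat\varphi_j(\bom)|^2\ge N\beta .
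\]
Moreover $\|\Phi\|_2^2=N$. Every orthonormal family in $E$ satisfies $\sum_j|\varphi_j|^2\le2N$ pointwise, so $|\Phi|\le2N$. Let $D=\sqrt{R(\mathbf b-\mathbf a)}-\sqrt Q$. Since $|R-Q|\le2\sqrt K|D|+D^2$, we obtain
\[
N\beta\le2\sqrt{KN}\,\|D\|_2+2N\|D\|_2^2 .
\]
One of the two terms on the right is at least $N\beta/2$. Hence $\|D\|_2^2\ge\min\{N\beta^2/(16K),\,\beta/4\}$. As $N\beta\le1\le K$, the minimum is $N\beta^2/(16K)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABF} J. Ahmad, M. Bladt and C. Furrer, Aggregate Markov models in life insurance: properties and valuation, arXiv:2212.03705.
\bibitem{BMP} M. Bladt, A. Minca and O. Peralta, Approximations of semi-Markov processes and insurance policy valuation, arXiv:2312.06784.
\bibitem{BLP} C. Bleuler, A. Lapidoth and C. Pfister, Conditional R\'enyi divergences and horse betting, \emph{Entropy} 22 (2020), 316.
\bibitem{DGR} M. K. Das, A. Goswami and N. Rana, Risk sensitive portfolio optimization in a jump diffusion model with regimes, \emph{SIAM J. Control Optim.} 56 (2018), 1550--1576; arXiv:1603.09149.
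\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich, \emph{Hyperbolic Cross Approximation}, Birkh\"auser, 2018.
\bibitem{GGK} M. K. Ghosh, A. Goswami and S. K. Kumar, Portfolio optimization in a semi-Markov modulated market, \emph{Appl. Math. Optim.} 60 (2009), 275--296.
\bibitem{Gi} E. J. Gilbert, On the identifiability problem for functions of finite Markov chains, \emph{Ann. Math. Statist.} 30 (1959), 688--697.
\bibitem{HH} A. Horv\'ath, I. Horv\'ath, M. Paolieri, M. Telek and E. Vicario, Approximation of cumulative distribution functions by Bernstein phase-type distributions, \emph{Performance Evaluation} 168 (2025), 102480.
\bibitem{JS} S. Jafari and K. Savla, A principled approximation framework for optimal control of semi-Markov jump linear systems, arXiv:1707.09800.
\bibitem{Me} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Rev. Econom. Statist.} 51 (1969), 247--257.
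\bibitem{Na} F. L. Nazarov, The Bang solution of the coefficient problem, \emph{St. Petersburg Math. J.} 9 (1998), 407--419.
\bibitem{Ru} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.
\bibitem{Sa} S. M. Samuels, A characterization of the Poisson process, \emph{J. Appl. Probab.} 11 (1974), 72--85.
\bibitem{Tu} P. Turakainen, Generalized automata and stochastic languages, \emph{Proc. Amer. Math. Soc.} 21 (1969), 303--309.
\end{thebibliography}

\end{document}
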